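# When can the oracle be matched with several sparse features?

Claude

*Autonomous unpublished manuscript*

### The exact minimax regret of target encoding on crossed categorical columns

## Abstract

With one high-cardinality feature, a prior fitted to the data predicts nearly as well as the true prior. We determine what happens with $r\ge2$ features. Each level has a latent type, whose law may depend on the level's popularity, and the target rate of a row is an arbitrary function of its $r$ types. When levels are seen on the order of $\log N$ times in $N$ rows, we find, for every $r$, the exact limit of the minimax log-loss regret per row against the oracle that knows the model. It is the value of an explicit max–min problem. For two features whose levels are seen $\alpha\log_2N$ times, it is $(1-\frac1{2\alpha})_+^2$ bits. The limit vanishes exactly when the sizes of the levels in a row add up to at most $\log_2N$. With equally popular levels it leaves zero with exponent $\max(2,r-1)$. For held-out loss the transition is all or nothing. Below the threshold, one encoder matches every oracle that has slightly fewer rows. Above it, the oracle can be almost perfect while every encoder is at chance. The main tool is a representation theorem: at this scale every model, however irregular, can be replaced by a block model whose two-part code for the labels is asymptotically no longer than their entropy.

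## 1 Introduction

Target encoding summarises a level of a categorical feature by a shrunken mean of its labels (Micci-Barreca, 2001). Hernández (2026) compares such encoders with the Bayes oracle, which knows the prior of the target rates but not the rates themselves. For a single feature the oracle uses only a few moments of that prior, and fitted priors come close to it. That paper closes by noting that the prior for one feature may depend on the other features.

Tables with several such features are the usual case: user and item, or device, site and advertiser. The prior is then a function of several latent variables, and the oracle's prediction for one row draws on labels throughout the table. We ask three questions.

- **(a)** How close can an encoder get to this oracle, with no smoothness or rank assumption?
- **(b)** For which level sizes does the gap vanish?
- **(c)** What form does an optimal encoder take?

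**The regret has an exact limit.** The decisive scale is a level size of order $\log N$. A single feature presents no difficulty there, since add-one smoothing has regret $O(\log\log N/\log N)$ per row. With two or more features the minimax regret per row converges to a number $\Phi$ that can be positive, and Theorem 1 identifies it. This answers (a).

For (b), $\Phi=0$ exactly when the sizes of the $r$ levels of a row sum to at most $\log_2N$ (Corollary 1). The criterion needs no labels. Beyond it, the worst-case held-out gap is a full bit (Theorem 2).

For (c), a mixture of block models is minimax optimal. It gives each level a latent binary string, learns one rate for each sufficiently short tuple of strings, and predicts $1/2$ elsewhere.

**What is and is not new.** Mixtures of block models and two-part codes are standard. So are the pinning, soft-covering and transportation inequalities that we use. To our knowledge the regret formula and the representation theorem behind it (Proposition 1) are new. The obstacle is that no formula is available for the oracle's loss in a general model. Proposition 1 matches that loss without computing it.

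**Contributions.** (1) The exact asymptotic minimax regret for any fixed number of features, allowing popularity dependence. (2) Its closed form for two features with equally popular levels, and its critical exponent for more. (3) A zero–one law for held-out regret. (4) The representation theorem.

**Scope and organisation.** The results are asymptotic, concern a binary target and ignore computation. Section 2 discusses earlier work and Section 3 defines the problem. Section 4 states the main results, and Section 5 gives the two constructions on which they rest. Section 6 lists limitations. All proofs are in Appendix A.

## 2 Related work

**Empirical Bayes and competitive estimation.** Competing with an oracle that knows the prior goes back to Robbins (1956). Orlitsky and Suresh (2015) and Han et al. (2025) obtain vanishing regret for a distribution on one large alphabet. Wu, Weinstein and Blei (2025) extend empirical Bayes to arrays by fitting the function in the Aldous–Hoover representation (Aldous, 1981) by marginal likelihood. Theorem 1 gives the best uniform guarantee that any such method can have in our sampling regime.

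**Graphon estimation and compression.** Minimax rates and oracle inequalities are known for block models and smooth graphons (Gao et al., 2015; Klopp et al., 2017). Consistency is known for a fixed graphon when degrees diverge (Borgs et al., 2021), and Xu et al. (2014) treat labelled edges. These works take the true probabilities as their target, and their errors do not vanish uniformly over all models. Universal graph codes attain the entropy asymptotically for a fixed block model or graphon (Bhatt et al., 2020; Delgosha and Anantharam, 2021). We take the supremum over all models at each $N$ and obtain the leading constant. Our encoder is related to the relational model of Kemp et al. (2006) and to minimum-complexity estimation (Barron and Cover, 1991).

**Tools.** That revealing a few random coordinates decorrelates a posterior is the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012; Coja-Oghlan et al., 2018). Soft covering is due to Wyner (1975) and Han and Verdú (1993). Its multi-user form (Steinberg, 1998) gives each user a separate codebook. Here the levels must share very few codebooks, because otherwise the table of rates is too large to learn. Our lower bound uses small-bias vectors in the sense of Naor and Naor (1993). All-or-nothing transitions in known models appear in Reeves et al. (2019).

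## 3 Setup

Logarithms and entropies are in bits, $h$ is the binary entropy, and $\ell=\log N$. The number of features $r\ge2$ is fixed.

**Levels and popularity.** Feature $j$ has a set of levels $V_j$, and $V$ is the disjoint union of these sets. Level $v$ has popularity $p_v$.

**Assumption 1 (Design).** The rows $X_e=(X_{e1},\dots,X_{er})$ are i.i.d., with independent coordinates. Each $V_j$ is divided into a fixed number of *strata*. The levels of stratum $c$ have a common popularity $p_c$ with $Np_c/\ell\to\alpha_c\in(0,\infty)$, and their total popularity tends to $w_c>0$.

Thus $|V|=O(N/\ell)$. We write $\alpha_j^*$ for the largest $\alpha_c$ in feature $j$.

**Assumption 2 (Latent types).** A *model* $\theta$ consists of measurable spaces $\Omega_j$, a prior $\pi_c$ on $\Omega_j$ for each stratum $c$ of feature $j$, and a measurable function $W:\prod_j\Omega_j\to[0,1]$. Each level $v$ independently draws a type $\xi_v$ from the prior of its stratum, independently of the rows. Given rows and types, the labels are independent, with
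$$Y_e\sim\mathrm{Bern}\big(W(\xi_{X_{e1}},\dots,\xi_{X_{er}})\big).$$

This is the several-feature form of exchangeable conditionals. The dependence of $\pi_c$ on $c$ allows popularity to be informative about the target.

**Encoders and the loss.** An *encoder* is any rule that predicts the label of a new row from its levels and the labelled rows seen so far. This includes any downstream model. The *oracle* knows $\theta$ but not the types. Its log-loss after $t$ rows is
$$L_t(\theta)=H_\theta(Y_{t+1}\mid X_{\le t+1},Y_{\le t}),$$
which is non-increasing in $t$ by exchangeability of the rows. Write $L_t(Q,\theta)\ge L_t(\theta)$ for the expected log-loss of an encoder $Q$. The minimax cumulative regret is
$$\mathrm{Reg}_N=\inf_Q\sup_\theta\sum_{t=0}^{N-1}\big[L_t(Q,\theta)-L_t(\theta)\big]
=\inf_Q\sup_\theta\big[-\mathbb E_\theta\log Q(Y\mid X)-H_\theta(Y\mid X)\big].$$
Here $(X,Y)$ denotes the first $N$ rows, and $Q(Y\mid X)$ is the product of the successive predictions.

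## 4 The exact regret

### 4.1 A max–min formula

**Definition 1 (Budgets).** A *budget* divides each stratum $c$ into finitely many *classes*, with positive probabilities summing to $w_c$, and gives each class a non-negative number. Draw one class $C_j$ from each feature independently. Let $B_j$ be its number and $A_j$ the value $\alpha_c$ of its stratum. For a set $T$ of classes, say that the row *meets* $T$ if some $C_j\in T$, and put
$$\mathrm{cost}(T)=\sum_{j=1}^r\mathbb E\Big[\frac{B_j}{A_j}\,\mathbf 1\{C_j\in T\}\Big].$$
Define
$$\Phi=\sup_{\text{budgets}}\ \min_T\ \Big\{P\Big(\sum_jB_j>1\ \text{ or the row meets }T\Big)-\mathrm{cost}(T)\Big\}.\tag{1}$$

The expression in braces is affine in the inclusion probabilities of any one feature's classes. Allowing $T$ to contain fractions of classes therefore leaves the minimum unchanged.

**Theorem 1 (Exact minimax regret).** Under Assumptions 1 and 2, $\mathrm{Reg}_N/N\to\Phi$.

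To read the formula, think of a type as $B\ell$ bits, which the oracle pays to learn. A row with $\sum_jB_j>1$ consults a table with more than $N$ entries. The oracle knows this table and an encoder cannot learn it. The encoder may also abandon the levels in $T$. It then pays one bit on each of their rows and saves the $N\,\mathrm{cost}(T)$ bits of their types. The theorem says that no model is worse than these.

### 4.2 The threshold and closed forms

**Corollary 1 (Threshold).** $\Phi=0$ if and only if $\sum_j\alpha_j^*\le1$.

**Corollary 2 (Equally popular levels).** Suppose each feature has one stratum, with parameters $\alpha_1\ge\dots\ge\alpha_r$, and let $x=\sum_j\alpha_j-1>0$. For $r=2$,
$$\Phi=\begin{cases}\dfrac{(\alpha_1+\alpha_2-1)^2}{4\alpha_1\alpha_2},&\alpha_1-\alpha_2\le1,\\[2mm]1-\dfrac1{\alpha_1},&\alpha_1-\alpha_2\ge1.\end{cases}$$
For $r\ge3$,
$$\big(1-(1+x)^{-1/(r-1)}\big)^{r-1}\le\Phi\le(2x/\alpha_r)^{r-1}.$$

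Hence $\Phi\asymp x^{\max(2,r-1)}$ as $x\downarrow0$ with $\alpha_r$ bounded away from zero.

### 4.3 Held-out loss

The oracle's learning curve can drop abruptly, so we compare an encoder trained on $N$ rows with an oracle trained on slightly fewer:
$$\Delta_N(\varepsilon)=\inf_Q\sup_\theta\big[L_N(Q,\theta)-L_{\lfloor(1-\varepsilon)N\rfloor}(\theta)\big].$$
The model $W\equiv1/2$ gives $\Delta_N\ge0$, and the constant prediction $1/2$ gives $\Delta_N\le1$.

**Theorem 2 (All or nothing).** If $\sum_j\alpha_j^*\le1$, then $\Delta_N(\varepsilon)\to0$ for every $\varepsilon\in(0,1)$. If $\sum_j\alpha_j^*>1$, there is $\varepsilon_0>0$ such that $\Delta_N(\varepsilon)\to1$ for every $\varepsilon\in[0,\varepsilon_0]$.

## 5 Two constructions

### 5.1 Every model has a block representation

Call a function $\Lambda$ of the data *$1$-Lipschitz* if replacing one row, with its label, changes $\Lambda$ by at most $1$.

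**Proposition 1 (Representation).** Fix $\gamma\in(0,1/2)$. For every model with $\gamma\le W\le1-\gamma$ there is a random family $(a_v,k_v)_{v\in V}$, of types $a_v$ and integers $0\le k_v=O(\ell)$, with the following properties. Draw $X$ independently of the family, and draw labels $Y'$ using $W$ and the types $a_v$. Then:

1. for each feature and each $k$, the levels with $k_v=k$ have at most $2^k$ distinct types;
2. $\mathbb E\sum_vk_v+H(Y'\mid X,a)\le H_\theta(Y\mid X)+o(N)$;
3. $|\mathbb E\Lambda(X,Y')-\mathbb E_\theta\Lambda(X,Y)|=o(N)$ for every $1$-Lipschitz $\Lambda$.

The bounds are uniform in $\theta$ and $\Lambda$.

By (1), the type of level $v$ can be named with $k_v$ bits. By (2), naming all types and then coding the labels row by row costs asymptotically no more than the oracle's exact inference. This holds even when the original types cannot be recovered from the data.

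The proof fixes the types in small batches. A batch changes the entropy almost additively, so its levels can share one codebook.

### 5.2 Models that attain the formula

Fix a budget and a set $\mathcal H$ of class tuples on which $\sum_jB_j>1$. Call a row *hard* if its class tuple lies in $\mathcal H$, and *easy* otherwise. Let $\kappa$ be the cost of the set of all classes.

**Proposition 2 (Least favourable models).** There is a model with fixed priors and a random $\{0,1\}$-valued $W$ such that $H(\xi)=\kappa N+o(N)$ and, for fixed $\tau\in(0,2]$ and $t=\lfloor\tau N\rfloor$,
$$\frac{H(Y_{\le t}\mid X_{\le t})}N\ge\kappa+\min_T\big\{\tau P(\text{hard or meets }T)-\mathrm{cost}(T)\big\}-o(1),\tag{2}$$
$$\frac{H(\xi\mid X_{\le t},Y_{\le t},W)}N\le\max_T\Big\{\mathrm{cost}(T)-\tau P(\text{easy, meets }T)-\frac\tau2P(\text{hard, meets }T)\Big\}+o(1).\tag{3}$$

In (2), $W$ is averaged out, so the bound applies to every encoder.

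## 6 Discussion

**More data can widen the gap.** Additional rows help the oracle first. Once levels are large enough, it can identify types so fine that their combinations almost never recur. It knows the target rate of each combination, while an encoder has nothing to estimate that rate from. Just above the threshold such rows are rare, but they let the oracle decode the whole table before any encoder can. This is why the cumulative regret is continuous at the threshold while the held-out regret jumps.

**When structure must be assumed.** Below the threshold, low rank, additivity and smoothness are not needed to approach the oracle. Above it, every uniform guarantee requires some restriction on the model.

**Limitations.**

- *Regime.* We treat independent features and level sizes of order $\log N$. The error terms decay only as powers of $\log N$, and we report no experiments.
- *Computation.* The optimal encoder sums over all block assignments. We give no efficient algorithm.
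- *Worst case.* The least favourable models are algebraic, and real tables may be much easier.
- *What remains open.* We have no closed form for (1) when $r\ge3$, and we do not determine $\Delta_N(0)$ below the threshold.

## A Proofs

We use four standard facts.

**(F1) Transportation** (Marton, 1986). A law $P$ on a product of $M$ finite sets can be coupled with the product $\bar P$ of its marginals so that the expected number of differing coordinates is at most $\sqrt{M\,\mathrm{KL}(P\|\bar P)}$.

**(F2) Continuity of entropy.** Let $Y,\tilde Y$ be binary vectors whose length $M$ is determined by side information $S$. If their expected Hamming distance is at most $\delta\,\mathbb EM$, with $\delta\le1/2$, then $|H(Y\mid S)-H(\tilde Y\mid S)|\le h(\delta)\,\mathbb EM$. Indeed, the difference is at most $H(Y\oplus\tilde Y\mid S)$, and $h$ is concave.

**(F3) Sampling.** A convex combination of functions from a finite set $\Omega$ to $[0,R]$ is uniformly within $\delta$ of an average of $O(1+R^2\delta^{-2}\log(2|\Omega|))$ of them. This follows from Hoeffding's inequality and a union bound.

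**(F4) Concentration.** If the types are independent, with any laws, a $1$-Lipschitz $\Lambda(X,Y)$ is sub-Gaussian with variance proxy $O(N\ell)$. Apply the bounded-differences inequality first to the rows given the types. Then apply it to the conditional mean, which changes by at most $Np_v=O(\ell)$ when $\xi_v$ changes.

### A.1 Section 4

**Proof of Theorem 1.**

*Lower bound.* Take any budget, let $\mathcal H=\{\sum_jB_j>1\}$, and average the regret over the random model of Proposition 2. This gives
$$\mathrm{Reg}_N\ge H(Y\mid X)-H(Y\mid X,W)\ge H(Y\mid X)-H(\xi).$$
Now use (2) with $\tau=1$ and take the supremum over budgets.

*The encoder.* Fix $\gamma\in(0,1/2)$ and put $\ell'=\ell-\sqrt\ell$. A *description* gives each level either the mark $*$ or a binary string of length at most $\ell'$. It also gives each $r$-tuple of strings of total length at most $\ell'$ a rate in $\{\gamma+(1-2\gamma)i/N:0\le i\le N\}$. It predicts that rate on rows carrying such a tuple, and $1/2$ on all other rows.

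There are at most $(\ell+1)^rN2^{-\sqrt\ell}$ tuples, so their rates take $o(N)$ bits. The marks and string lengths take $O(|V|\log\ell)=o(N)$ bits. Descriptions therefore have a prefix code whose length is the total length of the levels' strings plus $o(N)$.

Let $Q$ be the Bayes mixture with weights proportional to $2^{-\text{length}}$. Then $-\log Q(Y\mid X)\le\Lambda(X,Y)$, where $\Lambda$ is the minimum over descriptions of length plus total log-loss. The function $\Lambda/\log(1/\gamma)$ is $1$-Lipschitz.

*Its regret.* First suppose $\gamma\le W\le1-\gamma$, and condition on the family of Proposition 1. Take the pairs (stratum, $k_v$) as classes, with $B=k_v/\ell'$ and with their actual proportions inside each stratum. Choose $T$ minimising (1) for this budget. We may add to $T$ all classes with $B>1$, since their rows are already counted. Because $B$ is bounded,
$$\sum_{v\in T}k_v=N\,\mathrm{cost}(T)+o(N).$$
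Mark the levels in $T$ by $*$. Name the types of the other levels by $k_v$-bit strings, using property (1), and use rounded values of $W$ as rates. Rounding costs $O(1)$ in total. Since $X$ is independent of the family,
$$\mathbb E[\Lambda(X,Y')\mid a,k]\le\sum_vk_v+N\,\mathbb E_X\,h\big(W(a_{X_1})\big)+N\Phi+o(N).$$
Averaging and using properties (2) and (3) gives $\mathbb E_\theta\Lambda\le H_\theta(Y\mid X)+N\Phi+o(N)$.

For a general model, flip each label independently with probability $\gamma$. The resulting model has rates in $[\gamma,1-\gamma]$. The flips change $\mathbb E\Lambda$ by at most $N\gamma\log(1/\gamma)$, and the entropy by at most $Nh(\gamma)$. Hence
$$\limsup\mathrm{Reg}_N/N\le\Phi+h(\gamma)+\gamma\log(1/\gamma).$$
Let $\gamma\to0$. ∎

**Lemma 1 (Paying for a budget).** Let $\sum_jB_j>1$ on a set $\mathcal H$ of class tuples. Suppose each tuple outside $\mathcal H$ divides at most one unit among its own classes, and the expected amount received by each class is at least its cost. Then $\Phi\ge P(\mathcal H)$.

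*Proof.* For every $T$ we have $\mathrm{cost}(T)\le P(\text{outside }\mathcal H,\text{ meets }T)$. Insert this in (1). ∎

**Proof of Corollary 1.** The zero budget shows that $\Phi\ge0$. If $\sum_j\alpha^*_j\le1$, let $T$ consist of the classes with $B>A$. Every row with $\sum_jB_j>1$ meets $T$, and $P(\text{meets }T)\le\mathrm{cost}(T)$. Thus $\Phi=0$.

Otherwise, give each feature a *special* class of small probability $\delta$ inside a stratum with $\alpha_c=\alpha_j^*$. The remainder of each stratum is one *ordinary* class. Let $\mathcal H$ contain only the all-special tuple. Every other tuple divides one unit equally among its special classes, or among all its classes if none is special.

Choose $B$ so that the cost of each class equals its expected receipt. The special class of feature $j$ receives at least $\delta(1-\delta)^{r-1}$, so it has $B\ge\alpha_j^*(1-\delta)^{r-1}$. For small $\delta$ these numbers sum to more than $1$, and Lemma 1 gives $\Phi\ge\delta^r$. ∎

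**Proof of Corollary 2.**

*Two features, upper bound.* Let $B_j^\downarrow$ be the right-continuous decreasing rearrangement of $B_j$ on $[0,1)$. Let $u$ be the first point of $[0,1/\alpha_1)$ at which $B_1^\downarrow(\alpha_1u)+B_2^\downarrow(\alpha_2u)\le1$, and put $u=1/\alpha_1$ if there is none. Let $T$ contain the top fraction $\alpha_ju$ of feature $j$. Every row with $B_1+B_2>1$ meets $T$, and
$$\mathrm{cost}(T)=\int_0^u\big[B_1^\downarrow(\alpha_1s)+B_2^\downarrow(\alpha_2s)\big]\,ds\ge u.$$
Therefore $\Phi\le\max_{0\le u\le1/\alpha_1}(xu-\alpha_1\alpha_2u^2)$, which is the stated value.

*Two features, lower bound.* Take special classes of probabilities $\delta_1,\delta_2$, with numbers $\alpha_1(1-\delta_2)$ and $\alpha_2(1-\delta_1)$, and put $B=0$ elsewhere. A row with exactly one special class pays that class. Lemma 1 gives $\Phi\ge\delta_1\delta_2$ whenever $\alpha_1\delta_2+\alpha_2\delta_1<x$. If $\alpha_1-\alpha_2\le1$, let $\delta_j\uparrow\alpha_jx/(2\alpha_1\alpha_2)$. Otherwise take $\delta_1=1$ and let $\delta_2\uparrow1-1/\alpha_1$.

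*At least three features, lower bound.* Put $B_1\equiv\alpha_1(1-\delta)^{r-1}$. Give each feature $j\ge2$ a special class of probability $\delta$ with $B_j=\alpha_j(1-\delta)^{r-2}$, and put $B_j=0$ elsewhere. Rows with no special class pay feature 1, and rows with exactly one pay that class. Let $\mathcal H$ be the tuple with $r-1\ge2$ special classes. Lemma 1 gives $\Phi\ge\delta^{r-1}$ whenever $(1-\delta)^{r-1}(1+x)>1$.

*At least three features, upper bound.* Let $T_0$ minimise $P(\text{meets }T)-\mathrm{cost}(T)$. This minimum is at most $0$, so the value of the budget is at most
$$P\Big(\sum_jB_j>1,\ \text{the row misses }T_0\Big).$$
By minimality, $\mathrm{cost}(T')\le P(\text{meets }T')$ for every $T'$ disjoint from $T_0$. Taking $T'$ to be a single class shows that $B_j\le\alpha_j$ outside $T_0$. So the displayed event requires $B_j>\alpha_j-x$ for every $j$.

Let $\delta_j$ be the probability of the classes of feature $j$ outside $T_0$ with $B_j>\alpha_j-x$. Taking $T'$ to be these classes in two features $i,j$ gives $\delta_i\delta_j\le x(\delta_i+\delta_j)/\alpha_r$. Hence all but at most one of the $\delta_j$ are at most $2x/\alpha_r$. The displayed probability is at most $\prod_j\delta_j$, which proves the bound. ∎

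**Proof of Theorem 2.** Suppose $\sum_j\alpha^*_j\le1$. Some encoder then has cumulative regret $o(N)$, uniformly in $\theta$. Train it on the first $t$ rows, with $t$ uniform on $\{\lfloor(1-\varepsilon)N\rfloor,\dots,N-1\}$. Every term of the cumulative regret is non-negative and $L_t(\theta)$ is non-increasing. The resulting loss is thus at most $L_{\lfloor(1-\varepsilon)N\rfloor}(\theta)+o(1)$.

Now suppose $\sum_j\alpha^*_j>1$, and take the budget and the set $\mathcal H$ from the proof of Corollary 1. Its total cost is $P(\text{easy})$, and $\mathrm{cost}(T)\le P(\text{easy, meets }T)$. For every non-empty $T$,
$$\mathrm{cost}(T)<P(\text{easy, meets }T)+\tfrac12P(\text{hard, meets }T).\tag{4}$$
Indeed, if $T$ contains a special class, the last term is positive. If it does not, consider a row with one class in $T$ and all its other classes special. This row is easy, meets $T$ and pays $T$ nothing.

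Choose $\varepsilon_0\in(0,1/4)$ so that (4) survives multiplication of its left side by $(1+\varepsilon_0)/(1-2\varepsilon_0)$. Multiply every $B$ by $1+\varepsilon_0$ and apply Proposition 2.

With $\tau=1+\varepsilon_0$, (2) gives $H(Y_{\le t}\mid X_{\le t})\ge t-o(N)$. The successive conditional entropies are non-increasing and at most $1$, so the one for row $N+1$ tends to $1$. Every encoder therefore has loss at least $1-o(1)$ on average over $W$.

With $\tau=1-2\varepsilon_0$, (3) shows that the oracle's remaining uncertainty about the types is $o(N)$. The labels are functions of the types, so the oracle's later losses sum to $o(N)$. By monotonicity its loss after $\lfloor(1-\varepsilon_0)N\rfloor$ or more rows is $o(1)$ on average over $W$. Subtracting the two bounds proves the claim. ∎

### A.2 Section 5.1

**Proof of Proposition 1.** Constants may depend on $\gamma$ and on the limits in Assumption 1, but not on $\theta$.

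*Step 1: finitely many types.* Replace the priors, one stratum at a time, by empirical measures of $K_0=\lceil2^{2\ell^2}\rceil$ independent draws. Given $X$ and the types outside the stratum, the label vectors of its levels are independent. For a level with $D$ rows, a label vector of probability $q(y)$ receives an unbiased empirical probability of variance at most $q(y)/K_0$. The expected total variation error for that level is thus at most $\sqrt{2^D/K_0}$.

With probability $1-o(1)$ every level has $D\le\ell^2$. Some choice of the draws therefore changes the law of $(X,Y)$ by $o(1)$ in total variation. This changes $\mathbb E\Lambda$ and, by (F2), $H(Y\mid X)$ by $o(N)$. We may now assume that $\log|\Omega_j|=O(\ell^2)$.

*Step 2: reduction to one batch.* A *state* $\mathcal M$ is the model with the types of some levels frozen at given values. Split each stratum into $\lceil\ell^6\rceil$ batches of nearly equal size. We freeze the batches successively, one feature after another.

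While treating feature $j$, use the following side information. Let $U_1,U_2,\dots$ be fresh independent copies of the levels of a row in the features other than $j$. Let $s$ be independent and uniform on $\{0,\dots,S-1\}$, where $S=\lfloor N/\ell^3\rfloor$. Put
$$Z=\big(s,(U_i,\xi_{U_i})_{i\le s}\big),\qquad\Psi(\mathcal M)=H_{\mathcal M}(Y\mid X,Z).$$
In every state,
$$0\le H_{\mathcal M}(Y\mid X)-\Psi(\mathcal M)=O(S\ell^2)=o(N).\tag{5}$$

Let $\mathcal B$ be an unfrozen batch of feature $j$, with prior $\pi$ and popularity $p$. Let $M$ be the number of rows that meet it, and $m=\mathbb EM\asymp N/\ell^6$. We shall construct random $(a_v,k_v)_{v\in\mathcal B}$, with at most $2^k$ types for each value $k$. If $\mathcal M'$ is the state with these types frozen, they will satisfy
$$\mathbb E\sum_{v\in\mathcal B}k_v+\mathbb E\Psi(\mathcal M')\le\Psi(\mathcal M)+o(m),\tag{6}$$
$$\big|\mathbb E\,\mathbb E_{\mathcal M'}\Lambda-\mathbb E_{\mathcal M}\Lambda\big|=o(m),\tag{7}$$
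uniformly in $\mathcal M$ and $\Lambda$.

The values of $m$ over all batches sum to $rN$. Summing (6) and (7), and using (5) at the start and end of each feature, gives properties (2) and (3). There are $O(\ell^6)$ batches, so adding $\lceil7\log\ell\rceil$ to every $k_v$ gives property (1), at total cost $o(N)$.

*Step 3: decoupling the rows of the batch.* Let $\mathcal F$ consist of $Z$, the $j$-th column of $X$, and all rows that miss $\mathcal B$ together with their labels. For a row $e$ that meets $\mathcal B$, let $U^e$ be its other levels and $\omega_e=\xi_{U^e}$. Given $\mathcal F$, the $U^e$ are i.i.d. and independent of the types. The types of $\mathcal B$ are independent of $(\mathcal F,X,\omega)$, and freezing them does not change the law of this triple.

Condition on the $j$-th column, which fixes $M$. Let $g(i)$ be the entropy of $\xi_{U_{i+1}}$ given $U_{i+1}$, the first $i$ revealed pairs and the labelled rows that miss $\mathcal B$. By exchangeability $g$ is non-increasing, and $g(0)=O(\ell^2)$.

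The pairs $(U^e,\omega_e)$ are distributed as $M$ further revealed pairs. Consider the KL divergence between the law of $(\omega_e)$ given $(\mathcal F,X)$ and the product of its marginals. By the chain rule its mean is
$$\frac1S\sum_{s<S}\sum_{i<M}\big[g(s)-g(s+i)\big]\le\frac MS\sum_{s<S}\big[g(s)-g(s+M)\big]\le\frac{M^2g(0)}S.$$
By (F1), the two laws can be coupled so that the expected number of disagreements is
$$O\big(\mathbb E\sqrt{M^3\ell^2/S}\big)=O(m\ell^{-1/2}).\tag{8}$$

For a tuple $U$ of levels in the other features, define
$$\varphi_U(a)=\mathbb E[W(a,\xi_U)\mid\mathcal F]\in[\gamma,1-\gamma],$$
with $a$ in position $j$. Given $(\mathcal F,X)$ and types $(a_v)_{v\in\mathcal B}$, define *surrogate labels* $\tilde Y_e$ to be independent $\mathrm{Bern}(\varphi_{U^e}(a_{X_{ej}}))$. Generating labels from the two coupled versions of $\omega$ with common noise couples the true labels to the surrogate ones. Their distance is at most the number of disagreements in (8), whatever the types $a_v$ are.

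*Step 4: choosing the rates.* For functions $\varphi_1,\dots,\varphi_D$, let $q(y\mid a)$ be the law of independent $\mathrm{Bern}(\varphi_i(a))$ labels. Put
$$q(y)=\sum_a\pi(a)q(y\mid a),\qquad\iota=\log\frac{q(y\mid a)}{q(y)}.$$
Let $\iota_v$ be this quantity for the type $\xi_v\sim\pi$ and the surrogate labels of level $v$. Let $b_{\mathcal F}(a)\ge0$ be its conditional mean for a level of type $a$ with exactly $d=\lceil Np\rceil$ independent rows.

Changing, adding or removing one row changes $\iota$ by at most $2\log(1/\gamma)$. The size of level $v$ has mean $d+O(1)$ and variance $O(\ell)$. The Efron–Stein inequality therefore gives
$$\mathbb E\big(\iota_v-b_{\mathcal F}(\xi_v)\big)^2=O(\ell).\tag{9}$$

We claim that $b_{\mathcal F}$ is always close to a member of a small family. Each $\varphi_U$ is a convex combination of the $2^{O(\ell^2)}$ functions $W(\cdot,\omega)$. By (F3) it is uniformly within $\ell^{-3}$ of an average from a fixed family of size $2^{\ell^{O(1)}}$. Substituting these averages for $\varphi_1,\dots,\varphi_d$ changes the function
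$$a\mapsto\mathrm{KL}\big(q(\cdot\mid a)\,\|\,q\big)$$
by $O(d^2\ell^{-3})=o(1)$. These functions take values in $[0,O(\ell)]$, and $b_{\mathcal F}$ is a convex combination of them.

A second use of (F3), followed by rounding, gives a non-random family $\mathcal K$ of functions $k:\Omega_j\to\{0,1,\dots,O(\ell)\}$ and an $\mathcal F$-measurable choice $k_{\mathcal F}\in\mathcal K$ such that
$$\log|\mathcal K|=\ell^{O(1)},\qquad\big\|k_{\mathcal F}-b_{\mathcal F}-2\ell^{2/3}\big\|_\infty\le3.\tag{10}$$

*Step 5: the shared codebook.* For each $k\in\mathcal K$ and each $i$ with $\pi(k=i)>0$, draw $2^i$ independent types from $\pi(\cdot\mid k=i)$. Give each weight $2^{-i}\pi(k=i)$, and call the resulting probability measure $\lambda_k$. The draws are independent of everything else, and $\mathbb E\lambda_k=\pi$.

Let $k^*$ be an independent copy of $k_{\mathcal F}$. Draw the $a_v$, $v\in\mathcal B$, independently from $\lambda_{k^*}$, and put $k_v=k^*(a_v)$. At most $2^i$ types have $k_v=i$. Given $k^*$, each $a_v$ has marginal law $\pi$.

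*Step 6: proof of (6).* Let $\Psi_0$ be the entropy, given $(X,Z)$, of the labels on rows that miss $\mathcal B$. Freezing $\mathcal B$ does not affect it. By (8) and (F2), uniformly in the frozen values,
$$\Psi(\mathcal M)=\Psi_0+\sum_{v\in\mathcal B}H(\tilde Y_v\mid\mathcal F,X)+o(m),$$
$$\Psi(\mathcal M')=\Psi_0+\sum_{v\in\mathcal B}H(\tilde Y_v\mid\mathcal F,X,\xi_v=a_v)+o(m),$$
where $\tilde Y_v$ is the vector of surrogate labels of $v$.

The second sum is additive in the $a_v$, so its mean depends only on their marginals, which are $\pi$. Hence
$$\Psi(\mathcal M)-\mathbb E\Psi(\mathcal M')=\sum_{v\in\mathcal B}\mathbb E\iota_v+o(m).$$
By (9) and (10), $\mathbb Ek_v=\mathbb E\iota_v+O(\ell^{2/3})$. Since $|\mathcal B|=O(m/\ell)$, this proves (6).

*Step 7: proof of (7).* Fix $(\mathcal F,X)$ and a level $v\in\mathcal B$, and write $k=k_{\mathcal F}$. We compare $q(y)$ with $\hat q(y)=\sum_a\lambda_k(a)q(y\mid a)$. Call $(a,y)$ *typical* if $\iota\le k(a)-\ell^{2/3}$. Over the codebook, the typical part of $\hat q(y)$ is unbiased for the typical part of $q(y)$, with variance at most
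$$\sum_i\pi(k=i)^2\,2^{-i}\,\mathbb E_\pi\big[q(y\mid a)^2\mathbf 1\{\text{typical}\}\,\big|\,k(a)=i\big]\le2^{-\ell^{2/3}}q(y)^2.$$
Averaging over $(\mathcal F,X)$ and using (9) and (10), we get
$$\mathbb E\,\mathrm{TV}(q,\hat q)\le P\big(\iota_v>k_{\mathcal F}(\xi_v)-\ell^{2/3}\big)+2^{-\ell^{2/3}/2}=O(\ell^{-1/3}).$$
Given $(\mathcal F,X)$ and the codebooks, the surrogate label vectors are independent across levels, both under $\pi$ and under $\lambda_{k_{\mathcal F}}$. Couple them level by level. By Cauchy–Schwarz the expected number of differing labels is $O(m\ell^{-1/6})$.

For $k\in\mathcal K$, let $\mathcal D^k$ be the data after redrawing the types of $\mathcal B$ from $\lambda_k$ and regenerating the labels of its rows. The coupling just constructed, together with two uses of (8), gives
$$\big|\mathbb E\Lambda(\mathcal D^{k_{\mathcal F}})-\mathbb E_{\mathcal M}\Lambda\big|=o(m).$$

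It remains to remove the dependence between $k_{\mathcal F}$ and the data. Let $F(k)=\mathbb E[\Lambda(\mathcal D^k)\mid\text{codebooks}]$. By (F4), (10) and the sub-Gaussian maximal inequality,
$$\mathbb E\max_{k\in\mathcal K}\big|\Lambda(\mathcal D^k)-F(k)\big|\le\sqrt N\,\ell^{O(1)}=o(m).$$
The codebooks are independent of $k_{\mathcal F}$, so $\mathbb EF(k_{\mathcal F})=\mathbb EF(k^*)=\mathbb E\,\mathbb E_{\mathcal M'}\Lambda$. This proves (7). ∎

### A.3 Section 5.2

**Proof of Proposition 2.**

*The model.* A level draws a class within its stratum according to the budget, and a uniform colour from $K=\lceil\ell^3\rceil$ colours. Together these form its *tag* $\sigma_v$. It then draws $z_v$ uniformly from $\mathbb F_2^{b_v}$, where $b_v=\lfloor B\ell\rfloor$. Its type is $(\sigma_v,z_v)$. The tags have total entropy $O(|V|\log\ell)=o(N)$, so $H(\xi)=\kappa N+o(N)$.

For each easy tag tuple $\boldsymbol\sigma$, draw independent uniform vectors $f_j(\boldsymbol\sigma)$ of the appropriate dimensions, and set
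$$W=\sum_j\langle f_j(\boldsymbol\sigma),z_j\rangle\pmod2.$$
On hard type tuples, the values of $W$ are independent fair bits.

*Hard rows rarely repeat.* Call a hard row *fresh* if no other row has the same type tuple. Given that a row has a particular hard class tuple, with dimensions $b_1,\dots,b_r$, a second row has its type tuple with probability at most
$$\prod_j\big(p_{\max}+2^{-b_j}/K\big),\qquad p_{\max}=O(\ell/N).$$
Multiply by $t^2$ and expand. The term with no factor $p_{\max}$ is $O(N^{2-\sum_jB_j})=o(N)$. Terms with one such factor are $O(N\ell/K)=o(N)$, because $r\ge2$. The other terms are $O(\ell^2)$. So in expectation all but $o(N)$ hard rows are fresh.

*Easy rows have small bias.* For $\eta\in\prod_v\mathbb F_2^{b_v}$, let $T_\eta=\{v:\eta_v\ne0\}$. For a random row $x$, define
$$\beta(\eta)=\mathbb E_x\Big[\mathbf 1\{x\text{ is easy and meets }T_\eta\}\,(-1)^{\sum_j\langle f_j(\sigma_x),\eta_{x_j}\rangle}\Big].$$
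For each $j$, this is affine in the conditional law of $\eta_{x_j}$ given the tag of $x_j$. It therefore suffices to bound $\beta$ when $\eta_v$ is a function of $\sigma_v$. There are $2^{O(K\ell)}$ such functions.

With probability $1-o(1)$, every tag has total popularity at most $2/K$. For each such function, $\beta$ is then a sum of independent fair signs whose squared weights total at most $4/K^2$. It exceeds $\ell^{-1/2}$ with probability at most $\exp(-K^2/(8\ell))$. A union bound shows that, with probability $1-o(1)$ over $(\sigma,f)$,
$$\beta(\eta)\le\ell^{-1/2}\quad\text{for all }\eta.\tag{11}$$
Since $\sum_vb_v=O(N)$, the complementary event contributes $o(N)$ to the entropies below. Fix $(\sigma,f)$ satisfying (11).

*Counting consistent types.* For $T\subseteq V$, let $b(T)=\sum_{v\in T}b_v$. Let $e(T)$ and $n(T)$ be the numbers of easy rows and of fresh hard rows that meet $T$. Let $\mathcal N$ be the set of $\eta$ such that $z+\eta$ gives the same easy labels as $z$. The rows are independent, so
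$$\mathbb E\big[\mathbf 1\{\eta\in\mathcal N\}\,2^{e(T_\eta)}\big]=(1+\beta(\eta))^t\le2^{o(N)}.$$
Also $\sum_\eta2^{-b(T_\eta)}\le2^{|V|}$. Hence $\sum_{\eta\in\mathcal N}2^{e(T_\eta)-b(T_\eta)}$ has mean at most $2^{o(N)}$, and Jensen's inequality gives
$$\mathbb E\log|\mathcal N|\le\mathbb E\max_{T\subseteq V}\big[b(T)-e(T)\big]+o(N).\tag{12}$$

Let $\mathcal N'\subseteq\mathcal N$ consist of those $\eta$ that also preserve the hard labels. Given $X$ and $z$, each fresh hard row meeting $T_\eta$ requires two distinct entries of the hard table to agree. These requirements form a graph with at least $n(T_\eta)$ non-isolated vertices. A spanning forest has at least $n(T_\eta)/2$ edges, so the requirements all hold with probability at most $2^{-n(T_\eta)/2}$. The same argument as for (12) gives
$$\mathbb E\log|\mathcal N'|\le\mathbb E\max_{T\subseteq V}\big[b(T)-e(T)-\tfrac12n(T)\big]+o(N).\tag{13}$$

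By Hoeffding's inequality, the numbers of easy and of hard rows meeting $T$ differ from their means by $O(\sqrt{N|V|})=o(N)$ in expectation, uniformly over all $T\subseteq V$. After this replacement, each expression being maximised is affine, feature by feature, in the fractions of the classes that $T$ contains. Its maximum is therefore attained at a union of classes. The class popularities converge to those of the budget, and for such unions $b(T)/N\to\mathrm{cost}(T)$.

*Conclusion.* Given the tags, the data and $W$, the vector $z$ is uniform on a set of size $|\mathcal N'|$. The tags have entropy $o(N)$, so (13) gives (3).

For (2), condition on $(\sigma,f)$, reveal the easy labels first, and condition the hard labels also on $z$:
$$H(Y_{\le t}\mid X_{\le t})\ge\mathbb E\,b(V)-\mathbb E\log|\mathcal N|+\mathbb E\,n(V).$$
Here $\mathbb E\,b(V)=\kappa N+o(N)$ and $\mathbb E\,n(V)=\tau NP(\text{hard})+o(N)$. Inserting (12) gives (2). ∎
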